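\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\tY}{\widetilde{\mathbf{Y}}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\hg}{\widehat{\mathbf{g}}}
\newcommand{\hG}{\widehat{\Gamma}_\phi}
\newcommand{\op}{\mathrm{op}}
\newcommand{\RR}{\mathcal{R}_\alpha^{(D)}(L)}

\title{A short proof of the quasi-parametric rates for Sparse Multivariate Functional Principal Components Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
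We give an elementary and self-contained proof of the error bound of Belhakem (2022) for the LASSO estimator of the first principal component of a multivariate Gaussian process observed with noise on a grid. One algebraic identity gives the curvature of the criterion. One union bound, followed by Maurey's sampling argument, controls the random error. The bound holds with the original constants, at every stationary point. The original statement needs a correction: we show that it can fail when the pointwise variance of the data grows polynomially faster than $\sqrt n$, and we prove it up to the order $\sqrt n$, within a logarithmic factor. With a modified threshold for the penalty, the bound holds for any variance. Finally, we prove the accompanying minimax lower bound in a few lines.
\end{abstract}

\section{Introduction}

Let $\bZ_1,\dots,\bZ_n$ be independent copies of a centered continuous process $\bZ=(Z_1,\dots,Z_D)$ on $[0,1]$. The curves are recorded at the $p\geq2$ points $t_j=j/(p-1)$, and the data are
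\begin{equation}\label{eq:model}
Y_{i,d}(t_j)=Z_{i,d}(t_j)+\varepsilon_{i,d,j},\qquad 1\le i\le n,\quad 1\le d\le D,\quad 0\le j\le p-1.
\end{equation}
The variables $\varepsilon_{i,d,j}$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of the curves. The target is the first principal component of $\bZ$, when only $s$ of its $D$ coordinate functions are non-zero and $D$ may be much larger than $n$.

\subsection{Motivation and earlier work}

For $D=1$ and regularity $\alpha$, \citet{BPRR} obtained the rate $n^{-1}+p^{-2\alpha}$, and \citet{Bou} extended the analysis to smoother processes. For large $D$, \citet{B} introduced a penalized estimator and stated an explicit error bound of order $s\log(pD)/n+s^2p^{-2\alpha}$ (Theorem~3 of that paper), together with a minimax lower bound (its Theorem~1).

The argument given there for the upper bound adapts the finite-dimensional analysis of \citet{JvdG}; see also \citet{LW15} and \citet{EvdG}. It uses Taylor's formula, a lower bound on the Hessian throughout a ball, and an imported uniform deviation inequality for the empirical covariance. Inequalities of this kind are usually proved in two stages \citep{LW12}. Nets give a bound for all sparse vectors, and a convex hull lemma extends it to all vectors. \citet[Lemma~5.1]{O} showed that such an extension can be made by random sampling in the manner of Maurey \citep{P}, still starting from a bound for all sparse vectors.

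We also use Maurey's idea, but in a single stage. A Maurey sample takes finitely many values, so a union bound applies to these values directly. Two independent samples then reproduce the quadratic form exactly in expectation. The resulting proof needs no net, convex hull lemma, peeling or Hessian, and it quotes no concentration theorem. Its remaining ingredients are standard: the exponential moments of a $\chi^2$ variable, testing the gradient only in the direction of the error as in \citet{CLS}, and the splitting of the $\ell_1$ norm along the support as in \citet{BRT}.

Theorem~3 of \citet{B} cannot be proved word for word, since Proposition~\ref{prop:counter} gives counterexamples. A constant $\lambda_1$ has two different definitions in that paper, and only the larger one is valid in general. In addition, very large pointwise variances must be excluded. Theorem~\ref{thm:source} is the original statement with these two corrections. We deduce it from Theorem~\ref{thm:main}, which has weaker assumptions on the model and allows any variance.

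\subsection{Organization of the article}

Sections~\ref{sec:def} and~\ref{sec:class} fix the notation and the regularity assumption. Section~\ref{sec:lower} contains the lower bound. The estimator is recalled in Section~\ref{sec:est}, and the upper bounds and counterexamples are stated in Section~\ref{sec:upper}. All proofs are in Section~\ref{sec:proofs}.

\section{Definitions}\label{sec:def}

\begin{definition}
The space $\HH=L^2([0,1])^D$ carries the scalar product $\langle\bh,\bh'\rangle=\sum_d\int_0^1h_dh'_d$ and the corresponding norm $\|\cdot\|$. We write $\|\bh\|_1=\sum_d\int_0^1|h_d|$ and $\|\bh\|_\infty=\max_d\|h_d\|_\infty$. The number of non-zero functions $h_d$ is $\|\bh\|_0$, and $\|\cdot\|_\op$ is the operator norm.
\end{definition}

By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\|\bh\|_1\le\sqrt{\|\bh\|_0}\,\|\bh\|.
\end{equation}

\begin{definition}
The covariance function of $\bZ$ is $K_{d,d'}(t,t')=\E[Z_d(t)Z_{d'}(t')]$, and $\|K\|_\infty$ is the supremum of its absolute value over $d,d',t,t'$. The covariance operator $\Gamma$ is given by $\langle\Gamma\bh,\bh'\rangle=\E[\langle\bZ,\bh\rangle\langle\bZ,\bh'\rangle]$.
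\end{definition}

We suppose that $\E\|\bZ\|^2<\infty$ and that the two largest eigenvalues of $\Gamma$ satisfy $\mu_1>\mu_2$. Let $\bff_1$ be a unit eigenfunction for $\mu_1$, and let $\bg_1=\sqrt{\mu_1}\,\bff_1$.

\section{Definition of the smoothness class}\label{sec:class}

\begin{definition}
For $\alpha\in(0,1)$ and $L>0$, the law $P_\bZ$ of $\bZ$ belongs to $\RR$ if
\[
\E\Big[\max_d\,(Z_d(t)-Z_d(t'))^2\Big]\le L|t-t'|^{2\alpha}\qquad\text{for all }t,t'\in[0,1].
\]
\end{definition}

The upper bounds only use this inequality for each coordinate separately.

\section{Lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all $n\geq1$, $p\ge2$ and $s\in\{1,\dots,D\}$,
\[
\inf_{\widehat\bff_1}\ \sup_{P_\bZ\in\RR,\ \|\bff_1\|_0=s}\E\|\widehat\bff_1-\bff_1\|^2\ge\frac12,
\]
where $\widehat\bff_1$ ranges over all estimators in model \eqref{eq:model}. In particular, if $s\le n$ and $p\ge s^{1/(2\alpha)}$, this risk is at least $\frac14s(p^{-2\alpha}+n^{-1})$.
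\end{theorem}

See Subsection~\ref{sub:lower} for the proof. The second assertion contains Theorem~1 of \citet{B}.

\begin{remark}
The risk stays bounded away from zero because $\RR$ puts no constraint on the spectrum. For $D=1$ this phenomenon was shown by \citet[Theorem~1]{Bou}. A lower bound on this class therefore does not establish optimality on subclasses with a fixed eigengap. Our proof uses the classical device of functions that vanish on the grid \citep{CY,B}.
\end{remark}

\section{Definition of the estimator}\label{sec:est}

Let $M$ divide $p$. We cut $[0,1]$ into the bins $I_m=[m/M,(m+1)/M)$, $0\le m<M$, the last one being closed. Each bin contains $p/M$ grid points. The histogram reconstruction $\tY_i\in\HH$ is the step function whose $d$-th coordinate equals, on $I_m$, the mean of the $Y_{i,d}(t_j)$ with $t_j\in I_m$. With the notation $\bh\otimes\bh=\langle\bh,\cdot\rangle\bh$, put
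\[
\hG=\frac1n\sum_{i=1}^n\tY_i\otimes\tY_i,\qquad\Gamma_\phi=\E[\hG].
\]

\paragraph{Optimization problem}
Given $\lambda,T>0$ and $\eta\ge0$, the estimator of \citet{B} is
\begin{equation}\label{eq:est}
\hg\in\operatorname*{arg\,min}_{\bh\in\mathcal C}\ \|\hG-\bh\otimes\bh\|_{HS}^2+\lambda\|\bh\|_1,\qquad
\mathcal C=\{\bh\in\HH:\|\bh-\bg_1\|\le\eta,\ \|\bh\|_1\le T\},
\end{equation}
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. Up to an additive constant, the criterion equals
\begin{equation}\label{eq:crit}
\|\bh\|^4-2\langle\hG\bh,\bh\rangle+\lambda\|\bh\|_1.
\end{equation}

\begin{definition}
A point $\hg\in\mathcal C$ is \emph{stationary} if
\begin{equation}\label{eq:stat}
4\big\langle\|\hg\|^2\hg-\hG\hg,\ \hg-\bh\big\rangle\le\lambda\big(\|\bh\|_1-\|\hg\|_1\big)\qquad\text{for all }\bh\in\mathcal C.
\end{equation}
\end{definition}

This is the two point inequality used by \citet{EvdG}. Every local or global minimizer satisfies it. To see this, compare the values of \eqref{eq:crit} at $\hg$ and at $\hg+t(\bh-\hg)\in\mathcal C$, use the convexity of $\|\cdot\|_1$, divide by $t$ and let $t\downarrow0$.

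\section{Upper bound for histograms}\label{sec:upper}

Let $\rho=\sqrt{\mu_1}-\sqrt{\mu_2}$, assume $\eta<\rho/8$, and let $\mu_\phi$ be the largest eigenvalue of $\Gamma_\phi$. We use the notation
\begin{align*}
\kappa&=\sqrt{\mu_1}(\rho-8\eta), & b&=2\sqrt{L\|K\|_\infty}\,M^{-\alpha}, & B&=\|\bg_1\|_1+T,\\
V&=\|K\|_\infty+\sigma^2M/p, & \omega&=\sqrt{\log(MD)/n}, & \tau&=5\omega\sqrt{\mu_\phi V}.
\end{align*}
Thus $\kappa$ measures the curvature, $b$ the discretization bias and $\tau$ the random error. The number $V$ bounds the variance of each value of the step function $\tY_i$.

\begin{theorem}\label{thm:main}
Let $\bZ$ be Gaussian, with $P_\bZ\in\RR$, $\|\bg_1\|_0=s$ and $\|\bg_1\|_1\le T$. Suppose that $bD+\sigma^2/p\le\kappa/4$. Then, with probability at least $1-2/(MD)$, for every
\begin{equation}\label{eq:lambda}
\lambda\ge4\Big(\|\bg_1\|(\tau+b\sqrt s)+\frac{\|\bg_1\|_\infty\sigma^2}{p}+\frac{4B\tau^2}{\kappa}\Big),
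\end{equation}
every stationary point $\hg$ satisfies
\begin{equation}\label{eq:bound}
\|\hg-\bg_1\|^2\le\frac{4s\lambda^2}{\kappa^2}=\frac{4s\lambda^2}{\mu_1(\rho-8\eta)^2}.
\end{equation}
\end{theorem}

See Subsection~\ref{sub:main} for the proof.

We now turn to the formulation of \citet{B}. Let $\bar\mu$, written $\widetilde\mu_1+\sigma^2/p$ there, be $1/p$ times the largest eigenvalue of the covariance matrix of $(Y_{1,d}(t_j))_{d,j}$. The linear map that sends this vector to $\tY_1$ has norm $p^{-1/2}$, and it is a multiple of an isometry when $M=p$. Hence $\bar\mu\ge\mu_\phi$, with equality when $M=p$.

\medskip\noindent\textbf{Oracle condition.} With $C_T=B^2\sqrt{3\log(pD)/n}$,
\[
4\Big(\frac{8\sqrt{L\|K\|_\infty}\,D}{M^\alpha}+\frac{\sigma^2}{p}+108\,\bar\mu\,C_T(C_T+\sqrt2)\Big)\le\sqrt{\mu_1}(\rho-8\eta).
\]
The threshold $\lambda_*$ for the penalty is defined by
\begin{align}
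\lambda_1&=4\sqrt{\bar\mu\,(\|K\|_\infty+\sigma^2)}\;(4\omega+\omega^2),\label{eq:lambda1}\\
\lambda_*&=4\Big(\|\bg_1\|\Big(\lambda_1+\frac{8\sqrt{L\|K\|_\infty s}}{M^\alpha}\Big)+\frac{\|\bg_1\|_\infty\sigma^2}{p}+\lambda_1\Big).\nonumber
\end{align}

\begin{theorem}\label{thm:source}
Let $\bZ$ be Gaussian, with $P_\bZ\in\RR$, $\|\bg_1\|_0=s$ and $\|\bg_1\|_1\le T$. Suppose that the oracle condition holds and that
\begin{equation}\label{eq:V}
V\le10^5s\qquad\text{or}\qquad V\sqrt{\log(MD)/n}\le2\kappa.
\end{equation}
Then, with probability at least $1-2/(MD)$, inequality \eqref{eq:bound} holds for every $\lambda\ge\lambda_*$ and every stationary point $\hg$. For $\lambda=\lambda_*$, it gives
\begin{equation}\label{eq:bound2}
\|\hg-\bg_1\|^2\le\frac{256\,s}{\mu_1(\rho-8\eta)^2}\Big(\|\bg_1\|^2\Big(\lambda_1^2+\frac{64L\|K\|_\infty s}{M^{2\alpha}}\Big)+\frac{\|\bg_1\|_\infty^2\sigma^4}{p^2}+\lambda_1^2\Big).
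\end{equation}
The same conclusions hold if \eqref{eq:lambda1} is replaced by any number $\lambda_1\ge\tau$.
\end{theorem}

See Subsection~\ref{sub:source} for the proof.

\begin{remark}
Theorem~\ref{thm:source} compares with Theorem~3 of \citet{B} as follows.
\begin{itemize}
\item Gaussianity is assumed there in the concentration lemmas, and the choice $\lambda=\lambda_*$ in \eqref{eq:bound2} is implicit.
\item The probability stated there is $1-2\log(T)/(pD)-2/(MD)$. This presupposes $T\ge1$, since otherwise it can exceed one. For $T\ge1$ our probability is at least as large.
\item Formula \eqref{eq:lambda1} is the one used in the proof there (Section~7.4). Equation~(15) of that paper has $\|K\|_\infty+\sigma^2/p$ in place of $\|K\|_\infty+\sigma^2$. We call this smaller value $\lambda_1'$. It is covered when $\sigma^2M/p\le9\|K\|_\infty$, because then $\lambda_1'\ge16\omega\sqrt{\mu_\phi V/10}\ge\tau$.
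\item Condition \eqref{eq:V} is added. It holds for all $n,p,M,D,s$ as soon as $\|K\|_\infty+\sigma^2\le10^5$.
\end{itemize}
\end{remark}

The last two changes cannot be avoided.

\begin{proposition}\label{prop:counter}
There are sequences of Gaussian models, indexed by $n$, with the following properties. For large $n$ they satisfy $P_\bZ\in\RR$, the oracle condition and $\max(1,\|\bg_1\|_1)\le T\le n\le M$. With $\lambda=\lambda_*$, the right-hand side of \eqref{eq:bound} is $o(\eta^2)$, whereas the minimizers in \eqref{eq:est} satisfy $\|\hg-\bg_1\|/\eta\to1$ in probability. This occurs in each of the following situations.
\begin{enumerate}
\item[(i)] The threshold uses either $\lambda_1$ or $\lambda_1'$, and $s=1$, $\kappa=1/4$, $V\sim n^{1/2+2\gamma}$, for any given $\gamma\in(0,1/4)$.
\item[(ii)] The threshold uses $\lambda_1'$, $\sigma=1$, and \eqref{eq:V} holds.
\end{enumerate}
\end{proposition}

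See Subsection~\ref{sub:counter} for the proof. By (i), the power of $n$ in \eqref{eq:V} is the best possible.

\begin{remark}
The step of the original argument that fails is the uniform deviation inequality, in the form in which it is quoted. It bounds a quadratic form at $\theta$ by $\|\theta\|_{\ell_2}^2$ times a function of $\|\theta\|_{\ell_1}$, for all $1\le\|\theta\|_{\ell_1}\le T$. Rescaling to $\|\theta\|_{\ell_1}=1$ would make the empirical covariance matrix consistent in spectral norm in dimension much larger than $n$.
\end{remark}

\begin{remark}
For $\widehat\bff=\hg/\|\hg\|$, the identity $\|\hg-\bg_1\|^2=(\|\hg\|-\|\bg_1\|)^2+\|\hg\|\|\bg_1\|\|\widehat\bff-\bff_1\|^2$ gives $\|\widehat\bff-\bff_1\|^2\le2\|\hg-\bg_1\|^2/\mu_1$, as in Corollary~2 of \citet{B}. Take $M=p$, and keep $L,\sigma,\|K\|_\infty,\mu_1$ and $1/\kappa$ bounded. With equality in \eqref{eq:lambda}, Theorem~\ref{thm:main} yields the rate $s\log(pD)/n+s^2p^{-2\alpha}$ for $T$ up to the order $(n/\log(pD))^{1/2}$. The oracle condition only allows the order $(n/\log(pD))^{1/4}$. The wider range, and a term of order $T\omega^2$ in the penalty, are familiar in finite dimension \citep{EvdG}.
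\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sub:lower}

For $\ell\ge1$, let $\boldsymbol\psi_\ell\in\HH$ have its first $s$ coordinates equal to $\sqrt{2/s}\,\sin(\pi\ell t)$ and the others equal to zero. These functions are orthonormal. Given $a>0$, an integer $q\ge1$ and independent standard Gaussian variables $\xi_\ell$, set
\begin{equation}\label{eq:family}
\bZ^{a,q}=a\sum_{\ell\ge1}2^{1-\ell}\xi_\ell\,\boldsymbol\psi_{q\ell}.
\end{equation}
This process has eigenvalues $\mu_\ell=4^{1-\ell}a^2$ and first eigenfunction $\boldsymbol\psi_q$. Since $2\pi^2\sum_\ell\ell^24^{1-\ell}<60$, its law belongs to $\RR$ when $60a^2q^2\le L$.

Take $q=p-1$ and $a^2=L/(240p^2)$. Both $\bZ^{a,q}$ and $\bZ^{a,2q}$ belong to the class and vanish on the grid, so they generate data with the same law. Any estimator satisfies
\[
\|\widehat\bff_1-\boldsymbol\psi_q\|^2+\|\widehat\bff_1-\boldsymbol\psi_{2q}\|^2\ge\tfrac12\|\boldsymbol\psi_q-\boldsymbol\psi_{2q}\|^2=1,
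\]
whatever signs are given to the two eigenfunctions. One of the two risks is therefore at least $1/2$. Under the conditions of the second assertion, $s(p^{-2\alpha}+n^{-1})\le2$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:main}

We need one lemma for the bias and one for the random error. They are proved in Subsections~\ref{sub:det} and~\ref{sub:rand}.

\begin{lemma}\label{lem:det}
If $P_\bZ\in\RR$ and $\|\bg_1\|_0=s$, then $\|\Gamma_\phi-\Gamma\|_\op\le bD+\sigma^2/p$ and, for all $\bh\in\HH$,
\[
\langle(\Gamma_\phi-\Gamma)\bg_1,\bh\rangle\le\Big(b\sqrt s\,\|\bg_1\|+\frac{\|\bg_1\|_\infty\sigma^2}{p}\Big)\|\bh\|_1.
\]
\end{lemma}

\begin{lemma}\label{lem:rand}
Let $\bZ$ be Gaussian, $MD\ge2$ and $16\omega\le\delta\le1$. With probability at least $1-2/(MD)$, for all $\bh\in\HH$,
\begin{align}
\langle(\hG-\Gamma_\phi)\bg_1,\bh\rangle&\le\tau\|\bg_1\|\,\|\bh\|_1,\label{eq:lin}\\
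\langle(\hG-\Gamma_\phi)\bh,\bh\rangle&\le\delta\mu_\phi\|\bh\|^2+\frac{50V\omega^2}{\delta}\|\bh\|_1^2.\label{eq:quad}
\end{align}
\end{lemma}

\subsubsection{End of the proof of Theorem~\ref{thm:main}}

Write $\Delta=\hg-\bg_1$ and $r=\|\Delta\|$. The constraints give $r\le\eta<\sqrt{\mu_1}/8$ and $\|\Delta\|_1\le B$. We must show that $r\le2\sqrt s\lambda/\kappa$, and we may assume $MD\ge2$. By Lemma~\ref{lem:det}, $\|\Gamma_\phi-\Gamma\|_\op\le\kappa/4\le\mu_1/4$, so
\begin{equation}\label{eq:mu}
\tfrac34\mu_1\le\mu_\phi\le\tfrac54\mu_1.
\end{equation}
Put $\delta=\kappa/(2\mu_\phi)\le1$. Since $\mu_1=\langle\Gamma\bff_1,\bff_1\rangle\le\|K\|_\infty\|\bff_1\|_1^2\le sV$, we have $\sqrt s\,\tau\ge4\omega\mu_\phi$. As $\lambda\ge4\sqrt{\mu_1}\,\tau$, it follows that $2\sqrt s\lambda/\kappa\ge16\omega\sqrt{\mu_1}/\delta$. If $\delta<16\omega$, this exceeds $\eta$ and there is nothing to prove. Otherwise we work on the event of Lemma~\ref{lem:rand}.

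\emph{Error term.} We have $\delta\mu_\phi=\kappa/2$ and $50V\omega^2/\delta=4\tau^2/\kappa$. Adding the four bounds of the two lemmas at $\bh=\Delta$, and using $\|\Delta\|_1\le B$ and \eqref{eq:lambda}, we get
\begin{equation}\label{eq:error}
\langle(\hG-\Gamma)\hg,\Delta\rangle\le\tfrac14\lambda\|\Delta\|_1+\tfrac34\kappa r^2.
\end{equation}

\emph{Curvature.} Let $z=\langle\bg_1,\Delta\rangle$. Then $|z|\le\sqrt{\mu_1}\,\eta$, and the spectral decomposition of $\Gamma$ gives $\langle\Gamma\Delta,\Delta\rangle\le z^2+\mu_2r^2$. Since $\Gamma\bg_1=\mu_1\bg_1$, $\|\bg_1\|^2=\mu_1$ and $\mu_1-\mu_2\ge\sqrt{\mu_1}\,\rho$,
\begin{align}
\big\langle\|\hg\|^2\hg-\Gamma\hg,\Delta\big\rangle
&=(\mu_1+2z+r^2)(z+r^2)-\mu_1z-\langle\Gamma\Delta,\Delta\rangle\nonumber\\
&\ge(\mu_1-\mu_2+3z)\,r^2\ \ge\ \kappa r^2.\label{eq:curv}
\end{align}

\emph{Conclusion.} Take $\bh=\bg_1\in\mathcal C$ in \eqref{eq:stat}, and insert \eqref{eq:error} and \eqref{eq:curv}. With $S=\{d:g_{1,d}\ne0\}$,
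\[
\kappa r^2\le\lambda\big(\|\Delta\|_1+\|\bg_1\|_1-\|\hg\|_1\big)\le2\lambda\sum_{d\in S}\int_0^1|\Delta_d|\le2\lambda\sqrt s\,r.
\]
The second inequality holds because the coordinates outside $S$ cancel, and the third is \eqref{eq:CS}. This proves \eqref{eq:bound}.\qed

\subsection{Proof of Theorem~\ref{thm:source}}\label{sub:source}

The value \eqref{eq:lambda1} satisfies $\lambda_1\ge\tau$, and we use nothing else about it. Since $432\sqrt6>1000$, the oracle condition implies $bD+\sigma^2/p\le\kappa/4$ and $\mu_\phi B^2\omega\le\kappa/1000$.

If $V\omega\le2\kappa$, then $(4B\tau)^2=400\,(\mu_\phi B^2\omega)(V\omega)\le\kappa^2$. Hence $4B\tau^2/\kappa\le\tau\le\lambda_1$, every $\lambda\ge\lambda_*$ satisfies \eqref{eq:lambda}, and Theorem~\ref{thm:main} applies.

If $V\omega>2\kappa$, then $V\le10^5s$. From $\lambda\ge4\tau$ and \eqref{eq:mu},
\[
\frac{2\sqrt s\lambda}{\kappa}\ge40\,\frac{V\omega}{\kappa}\sqrt{\frac{s\mu_\phi}{V}}\ge80\sqrt{\frac{3\mu_1}{4\cdot10^5}}>\frac{\sqrt{\mu_1}}8>\eta,
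\]
so \eqref{eq:bound} holds at every point of $\mathcal C$.

Finally, \eqref{eq:bound2} follows from \eqref{eq:bound} and $(x_1+\dots+x_4)^2\le4(x_1^2+\dots+x_4^2)$.\qed

\subsection{The deterministic upper bound: proof of Lemma~\ref{lem:det}}\label{sub:det}

Let $\Pi$ be the operator that averages each coordinate over each bin. It is a contraction for both $\|\cdot\|$ and $\|\cdot\|_\infty$. The bin means of the noise are independent with variance $\sigma^2M/p$, so they contribute $(\sigma^2/p)\Pi$ to $\Gamma_\phi$. The signal contributes a kernel whose value at $(t,t')$ is an average of values $K_{d,d'}(t_j,t_{j'})$ with $|t_j-t|\le1/M$ and $|t_{j'}-t'|\le1/M$. For such points, the Cauchy--Schwarz inequality gives
\[
|K_{d,d'}(t_j,t_{j'})-K_{d,d'}(t,t')|\le\sqrt{L\|K\|_\infty}\,\big(|t_j-t|^\alpha+|t_{j'}-t'|^\alpha\big)\le b.
\]
Therefore, for all $\bh,\bh'\in\HH$,
\[
|\langle(\Gamma_\phi-\Gamma)\bh',\bh\rangle|\le b\|\bh'\|_1\|\bh\|_1+\frac{\sigma^2}{p}|\langle\Pi\bh',\bh\rangle|.
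\]
Both assertions now follow from \eqref{eq:CS}.\qed

\subsection{The random upper bound: proof of Lemma~\ref{lem:rand}}\label{sub:rand}

Let $N=MD$, and let $e_1,\dots,e_N$ be the canonical basis of $\mathbb R^N$. The $N$ values of the step function $\tY_i$ form a centered Gaussian vector $X_i$. Denote its covariance matrix by $\Sigma$, and put $W=\frac1n\sum_iX_iX_i^T-\Sigma$ and $|u|_\Sigma=(u^T\Sigma u)^{1/2}$. For $\bh\in\HH$, let $\bar h\in\mathbb R^N$ be the vector of the integrals $\int_{I_m}h_d$. Then $\langle\tY_i,\bh\rangle=\bar h^TX_i$, and
\begin{equation}\label{eq:dict}
\langle(\hG-\Gamma_\phi)\bh,\bh'\rangle=\bar h^TW\bar h',\qquad
\|\bar h\|_{\ell_1}\le\|\bh\|_1,\qquad
|\bar h|_\Sigma^2\le\mu_\phi\|\bh\|^2,\qquad
|e_j|_\Sigma^2\le V.
\end{equation}

\emph{One pair of vectors.} For fixed $u,u'\in\mathbb R^N$ and $0<\zeta\le1$, we claim that
\begin{equation}\label{eq:pair}
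\mathbb P\big(u^TWu'>\zeta\,|u|_\Sigma|u'|_\Sigma\big)\le e^{-n\zeta^2/8}.
\end{equation}
If one of the two seminorms vanishes, then $u^TWu'=0$ almost surely. We may thus assume that $U=u^TX_1$ and $U'=u'^TX_1$ have unit variance. Let $c=\E[UU']$. Since $U+U'$ and $U-U'$ are independent, $UU'-c$ has the law of $\frac{1+c}2(\xi_1^2-1)-\frac{1-c}2(\xi_2^2-1)$, where $\xi_1,\xi_2$ are independent standard Gaussian variables. For $|\theta|\le1/4$,
\[
\log\E e^{\theta(\xi_1^2-1)}=-\theta-\tfrac12\log(1-2\theta)\le2\theta^2,
\]
and hence $\E e^{\theta(UU'-c)}\le e^{2\theta^2}$. Markov's inequality for the sum of $n$ independent copies, with $\theta=\zeta/4$, gives \eqref{eq:pair}.

\emph{Union bound.} Let $k=\lfloor\delta^2/(40\omega^2)\rfloor$. Since $\delta\ge16\omega$, we have $k\ge\delta^2/(50\omega^2)\geq1$. Let $\mathcal A$ be the set of averages of $k$ vectors from $\{\pm e_1,\dots,\pm e_N\}$, repetitions being allowed. It has at most $(2N)^k\le N^{2k}$ elements. Apply \eqref{eq:pair} to the $2N$ pairs $(\bar g_1,\pm e_j)$ with $\zeta=5\omega$, and to all pairs in $\mathcal A^2$ with $\zeta=\delta$. Recall that $n\omega^2=\log N$. Outside an event of probability at most $2N\cdot N^{-3}+N^{4k}N^{-5k}\le2/N$,
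\begin{equation}\label{eq:event}
\max_j|\bar g_1^TWe_j|\le\tau\|\bg_1\|,\qquad\text{and}\qquad u^TWu'\le\delta\,|u|_\Sigma|u'|_\Sigma\quad\text{for all }u,u'\in\mathcal A.
\end{equation}
By \eqref{eq:dict}, the first of these inequalities gives \eqref{eq:lin}.

\emph{Sampling.} Fix data for which \eqref{eq:event} holds, and let $x\in\mathbb R^N$ satisfy $\|x\|_{\ell_1}=1$. Draw $k$ independent vectors, each equal to $\operatorname{sign}(x_j)e_j$ with probability $|x_j|$, and let $u\in\mathcal A$ be their average. Writing $\E_*$ for the expectation over these draws, we have $\E_*u=x$ and
\[
\E_*|u|_\Sigma^2=\Big(1-\frac1k\Big)|x|_\Sigma^2+\frac1k\sum_j|x_j|\,|e_j|_\Sigma^2\le|x|_\Sigma^2+\frac Vk.
\]
If $u'$ is an independent copy of $u$, then \eqref{eq:event} yields
\[
x^TWx=\E_*[u^TWu']\le\delta\,(\E_*|u|_\Sigma)^2\le\delta|x|_\Sigma^2+\frac{\delta V}{k}.
\]
By homogeneity, $x^TWx\le\delta|x|_\Sigma^2+(\delta V/k)\|x\|_{\ell_1}^2$ for every $x\in\mathbb R^N$. Taking $x=\bar h$, and using \eqref{eq:dict} and $\delta/k\le50\omega^2/\delta$, we obtain \eqref{eq:quad}.\qed

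\subsection{Proof of Proposition~\ref{prop:counter}}\label{sub:counter}

Let $\bZ=\bZ^{a,1}$ be as in \eqref{eq:family}, with $a\le1$. Take $L=60$, $M=p=n^{\lceil3/\alpha\rceil}$, $\eta=a/32$ and $T=2a\sqrt D$. Then $\|\bg_1\|=a$, $\kappa=a^2/4$ and $\|K\|_\infty\le3a^2/s$. The remaining parameters are given by the first four columns of the following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc|c}
 & a & s & D & \sigma^2 & \lambda_*\\\hline
\text{(i)} & 1 & 1 & \lceil n^{1/2-\gamma}\rceil & n^{1/2+2\gamma} & O\big(n^{\gamma-1/4}\sqrt{\log n}\big)\\
\text{(ii)} & n^{-1/4} & D & \lceil n^{3/4}\rceil & 1 & O\big(n^{-11/8}\sqrt{\log n}\big)
\end{array}
\]
In both cases $bD+\sigma^2/p=O(n^{-2})$, so $\bar\mu=\mu_\phi\sim a^2$ by Lemma~\ref{lem:det}. Moreover $C_T=O(a^2D\omega)\to0$, so the oracle condition holds for large $n$. In case (ii), $V\le4$ and \eqref{eq:V} holds. The last column follows from $\lambda_1'\le\lambda_1=O(\sigma\omega)$ in case (i), and from $\lambda_1'=O(a^2\omega/\sqrt s)$ in case (ii). In both cases we obtain
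\begin{equation}\label{eq:orders}
\frac{\sqrt s\,\lambda_*}{\kappa}=o(\eta),\qquad a^4+\lambda_*T=o\Big(\eta^2\,\frac{\sigma^2D}{n}\Big).
\end{equation}
The first relation says that the right-hand side of \eqref{eq:bound} is $o(\eta^2)$.

Let $A=\|\hG\|_\op$ and $|\bh|_n=\langle\hG\bh,\bh\rangle^{1/2}$. By the law of large numbers, the noise part of $\tY_1$ has squared norm $(1+o_P(1))\sigma^2D$. The signal part has expected squared norm at most $3a^2=o(\sigma^2D)$. Thus
\[
A\ge\|\tY_1\|^2/n=(1+o_P(1))\,\sigma^2D/n.
\]
Since $\E|\bg_1|_n^2=O(a^4)$, relation \eqref{eq:orders} gives $|\bg_1|_n=o_P(\eta\sqrt A)$.

Choose a unit eigenfunction $\mathbf w$ of $\hG$ for the eigenvalue $A$, with $\langle\mathbf w,\bg_1\rangle\ge0$. The point $\bh=\bg_1+\eta\mathbf w$ has norm at most $2a$, belongs to $\mathcal C$ by \eqref{eq:CS}, and satisfies $|\bh|_n^2\ge A\eta^2$. Comparing the values of \eqref{eq:crit} at $\bh$ and at a minimizer $\hg$, we get
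\[
2|\hg|_n^2\ge2A\eta^2-16a^4-\lambda_*T=(2-o_P(1))A\eta^2.
\]
Consequently $\sqrt A\,\|\hg-\bg_1\|\ge|\hg|_n-|\bg_1|_n\ge(1-o_P(1))\,\eta\sqrt A$. Since $\|\hg-\bg_1\|\le\eta$, the proposition follows.\qed

\end{document}
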